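# The Johnson–Lindenstrauss transform at the cost of reading the input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a random integer matrix that embeds $n\ge d$ vectors of $\ell_2^d$ into both $\ell_1^k$ and $\ell_2^k$ with relative error $\varepsilon$, where $k=O(\varepsilon^{-2}\log n)$ and $k\le d$. Fix $\gamma>0$ and let the coordinates be $B$-bit integers, $B\le\log^2d$. If $\varepsilon\ge d^{-1/2+\gamma}$, then after polynomial preprocessing the matrix can be applied exactly in time $O(dB/w+k)$ on a RAM with words of $w=\Theta(\log n)$ bits. This is the time needed to read the input and write the output. It is $O(d)$ for coordinates of logarithmic length, even when $k$ is proportional to $d$, and $O(d/\log n+k)$ on the Hamming cube. If $k\le d^{1-\gamma}$, the matrix also has Boolean circuits of size $O(dB)$. As an application, the term $d\log d$ in the Ailon–Chazelle bound for approximate nearest neighbors becomes $dB/w$ under the same assumptions.

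**Key words.** dimension reduction, Walsh–Hadamard transform, bit complexity, approximate nearest neighbors

## 1. Introduction.

A low-distortion embedding lets an algorithm trade the space it was given for a more convenient one. Among Euclidean embeddings the most widely used is that of Johnson and Lindenstrauss (JL) [21]. A random linear map into dimension $k=O(\varepsilon^{-2}\log n)$ preserves the lengths of $n$ given vectors to within a factor of $1\pm\varepsilon$. Once the dimension has been reduced, the rest of the computation is often cheap, and the cost of applying the map dominates.

The fast Johnson–Lindenstrauss transform (FJLT) of Ailon and Chazelle [2] embeds $\ell_2^d$ into $\ell_p^k$, $p\in\{1,2\}$, using

$$O\big(d\log d+\min\{d\varepsilon^{-2}\log n,\ \varepsilon^{p-4}\log^{p+1}n\}\big)$$

operations. Our main result (Theorem 1) keeps the target dimension and replaces both terms by the sizes of the input and the output. For coordinates of $B\le\log^2d$ bits and $\varepsilon\ge d^{-1/2+\gamma}$, the time is $O(dB/w+k)$ on a RAM whose words have $w=\Theta(\log n)$ bits, enough to index the points. One matrix serves both norms. For $k\le d^{1-\gamma}$ the bound does not depend on word operations at all: a constant number of Boolean gates per input bit suffices.

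Our model differs from that of [2], which charges one unit for an operation on real numbers. We count bits and words, and evaluate the map exactly on integer vectors. Real vectors can be rounded first, and are then handled in time $O(d)$ with negligible error.

### 1.1. History of fast Johnson–Lindenstrauss transforms.

The dimension itself leaves no room for improvement. For $p=2$, $n\ge d$, and the values of $\varepsilon$ above, the order $\varepsilon^{-2}\log n$ is optimal [8, 24].

As for the time, Achlioptas [1] showed that random signs can replace Gaussians. Kane and Nelson [22] reduced the number of nonzeros per column to $O(\varepsilon^{-1}\log n)$. Ailon and Liberty [3] obtained time $O(d\log k)$ for $k\le d^{1/2-\gamma}$. Restricted isometries later gave time $O(d\log d)$ without this restriction, but with extra logarithmic factors in the dimension [4, 23]. Bamberger and Krahmer [9] recover the optimal dimension by composing such a map with a dense one. Jain et al. [20] use the Kac walk and reach

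$$O\big(d\log d+\min\{d\log n,\ \varepsilon^{-2}\log^2n\,(\log\log n)^2\log^3d\}\big).$$

Fandina, Høgsgaard, and Larsen [16] sharpened the analysis of the FJLT itself, and Chiclana [12] studies permuted products of fast orthogonal matrices. For $p=1$, Dirksen, Mendelson, and Stollenwerk [15] obtain time $O(d\log d)$ when $d$ exceeds $k$ by a polylogarithmic factor; see also [13].

These bounds are all superlinear in $d$. Liberty, Ailon, and Singer [26] achieve linear time for vectors that are already spread out. A recent preprint [28] computes the Fourier transform in $O(d(\log d)^{1-10^{-13}})$ exact complex operations, with no claim about bit complexity. Ordinary word parallelism helps too, but is not enough. A dense sign matrix takes time $\Theta(d/\varepsilon^2)$ on binary inputs. A packed fast transform takes time $(dB/w)\operatorname{polylog}d$, which is useful only when $\log n$ is much larger than $\log d$.

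Our main tool (Theorem 2) computes any $d^{1-\gamma}$ Walsh–Hadamard coefficients of a vector with constant work per input bit. It starts from the observation, behind the nonrigidity theorems of Alman and Williams [7] and Alman [5], that the Walsh–Hadamard matrix is a sparse matrix plus a part of low degree. The difficulty is to apply the low-degree part in linear time. We do this by compressing many arrays together, repeatedly, with the parity checks of a low-density code [17]. The recursion is in the spirit of Spielman's codes [30], and the idea of letting one sum serve many arrays is reminiscent of coded caching [27]. Constant overhead in Boolean circuits is known for hashing [19]. Alman and Vassilevska Williams [6] recently treated the related problem of computing selected entries of a thin matrix product.

### 1.2. Approximate nearest neighbor searching.

Given $n$ points, an $\varepsilon$-ANN query asks for one whose distance to the query is within a factor of $1+\varepsilon$ of the smallest. With storage $n^{O(\varepsilon^{-2})}$, Ailon and Chazelle answer Euclidean queries in time $O(d\log d+\varepsilon^{-3}\log^2n)$. Under the assumptions above, section 4 gives the following query times.

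- For points with $B$-bit coordinates: $O(dB/w+\varepsilon^{-3}\log^2n)$.
- For the Hamming cube: $O(d/\log n+\varepsilon^{-3}\log^2n)$.

## 2. The transform.

Logarithms are in base 2. We write $\lambda=\log d$, and "polylog" stands for $O(\lambda^a)$ with an absolute exponent $a$. Fix $0<\gamma<1/2$. Constants in the cost bounds may depend on $\gamma$. Throughout, $d$ is a power of two, $n\ge d$, $0<\varepsilon<1$, and

$$k=\lceil c\,\varepsilon^{-2}\log n\rceil\le d,$$

where $c$ is a large absolute constant. Since $d\ge c$, we may take $\lambda$ to exceed any given absolute constant.

Circuits have fan-in two. The word RAM has addition, comparison, shifts, and bitwise operations. Its word length $w=\Theta(\log n)$ is a power of two, large enough to hold an address. A *$B$-bit input* is a vector in $\{0,\dots,2^B-1\}^d$, stored as $d$ consecutive fields of $B$ bits, where $B\le\lambda^2$ is a power of two. Signed integers are handled by adding an offset and subtracting its precomputed image.

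Let $H$ be the unnormalized Walsh–Hadamard matrix, with entries $\pm1$ and order given by the context. Let $H_T$ consist of its rows indexed by $T$. Call the parameters *thin* if $k\le d^{1-\gamma/2}$ and $d\ge d_0(\gamma)$, a large constant. The transform is $\Phi=\Psi E$, where

$$\Psi=H_R\,G\cdot HD_2\cdot HD_0H\cdot D_1 .$$

All of the following random choices are independent.

- In the thin case, $\tau=k\lambda^5$ and $E=H_TD$. Here $D$ is a $d$-by-$d$ diagonal matrix of random signs, and $T$ contains each row with probability $\tau/d$. We let $m$ be the least power of two with $m\ge k\lambda^{44}$.
- In the other case, $\tau=1$, $E=I$, and $m$ is the least power of two with $m\ge d\lambda^{44}$. In both cases the output of $E$ is padded with zeros to length $m$.
- $D_0,D_1,D_2$ are $m$-by-$m$ diagonal matrices of random signs.
- $G$ is block diagonal, with $b$-by-$b$ blocks of random signs, where $b$ is the least power of two with $b\ge\lambda^{12}$.
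- $R$ contains each of the $m$ rows with probability $k/(2m)$.

In the unlikely event that $|T|>2\tau$ or $|R|\notin[k/4,k]$, we set $\Phi=0$. Otherwise we append zero rows, so that $\Phi$ has $k$ rows. The entries of $\Phi$ are integers of magnitude $d^{O(1)}$. The scale factors are

$$\alpha_2=\sqrt{\tau bm^3|R|},\qquad \alpha_1=\alpha_2\sqrt{2|R|/\pi}.$$

The two factors play different roles. The matrix $E$ reduces the dimension to within a polylogarithmic factor of the target, and it must be applied with no overhead. The matrix $\Psi$ removes the excess, and a polylogarithmic overhead is affordable there. Inside $\Psi$, the first transforms spread the vector so that almost every block has about its fair share of the norm. This is what lets $H_RG$ concentrate as well as a Gaussian matrix.

**THEOREM 1.** *Let $n,d,\varepsilon,k,\gamma$ be as above, and fix a set $X$ of at most $n$ vectors in $\mathbb R^d$.*

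1. *With probability at least $9/10$, for both $p\in\{1,2\}$ and all $x\in X$,*
$$(1-\varepsilon)\alpha_p\|x\|_2\le\|\Phi x\|_p\le(1+\varepsilon)\alpha_p\|x\|_2 .$$
2. *After preprocessing that takes expected time $d^{O(1)}$ and does not depend on $X$, the image $\Phi x$ of any $B$-bit input can be computed exactly*

   (a) *by a Boolean circuit of size $O(dB)$ and polylog depth, if $k\le d^{1-\gamma}$;*

   (b) *in time $O(dB/w+k)$ on the word RAM, if $\varepsilon\ge d^{-1/2+\gamma}$ or $k\le d^{1-\gamma}$;*

   (c) *in time $O(d)$ on the word RAM, for any $\varepsilon$, if $\log n\ge\lambda^{a_0}$, where $a_0$ is an absolute constant.*

*Remark.* Bound (b) is optimal when each output coordinate occupies its own word. Indeed, a map that preserves the lengths of the basis vectors has no zero column, so the whole input must be read.

Since $\Phi$ is linear, distances are treated by letting $X$ consist of differences, with $n$ the number of pairs.

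For a real vector $x$, given in floating point say, scale it by a power of two and round to $B=\Theta(\log d)$ bits. The entries of $\Phi$ are polynomially bounded, so this changes $\Phi x$ by at most $d^{-10}\alpha_p\|x\|_2$ in $\ell_p$. In cases (b) and (c) the total time is $O(d)$.

*Proof.* We use four known facts, in which $C_0$ and $C_1$ are absolute constants.

- *Restricted isometry* ([14, Theorem 4.1], following [29]). Let $H$ have order $N$, and let $T$ contain each row independently with probability $\kappa/N$. Suppose that $0<\delta<1$ and $\kappa\ge C_0r\delta^{-2}\log^4N$. Then, with probability at least $1-1/N$, every $r$-sparse $v$ satisfies $\big|\kappa^{-1}\|H_Tv\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$. We say that $\kappa^{-1/2}H_T$ has order $r$ and level $\delta$.
- *Random signs* [23, Theorem 3.1]. If $A$ has order $r\ge40\ln(4n/\eta)$ and level $\delta/4$, and $D$ is a random sign diagonal, then $AD$ preserves the squared norms of $n$ fixed vectors to within $1\pm\delta$, with probability at least $1-\eta$.
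- *Talagrand's inequality* (see [25]). If $F$ is a convex $\Lambda$-Lipschitz function of independent signs, then $\mathbf{Pr}[|F-\mathbf EF|>t]\le C_1e^{-t^2/(C_1\Lambda^2)}$.
- *Mean central limit theorem* (a consequence of [18]). For independent signs $\xi_i$, we have $\mathbf E|\sum_i a_i\xi_i|=\sqrt{2/\pi}\,\|a\|_2+O(\|a\|_\infty)$.

In the thin case, $\tau=k\lambda^5$ is large enough for order $\lceil40\ln(400n)\rceil$ and level $\varepsilon/12$. The first two facts therefore show that, with probability at least $0.98$,

$$\|Ex\|_2=(1\pm\varepsilon/3)\sqrt\tau\,\|x\|_2\qquad(x\in X).\tag{1}$$

The property for 1-sparse vectors also gives $|T|\le2\tau$. In the other case (1) is trivial. Since $(1\pm\varepsilon/3)^2$ lies in $[1-\varepsilon,1+\varepsilon]$, it remains to show that $\Psi$, suitably scaled, has error at most $\varepsilon/3$. The separation into heavy and light coordinates used below follows [3, 15, 23].

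Put $s=\lceil\log n\rceil$ and $U=m^{-1}HD_0H$, a symmetric orthogonal matrix. Note that

$$\log m\le2\lambda,\qquad s\le k,\qquad \sqrt{s/m}\le\varepsilon\lambda^{-22}.$$

**LEMMA 1.** *With probability at least $0.98$ over $D_0$ and $R$, we have $k/4\le|R|\le k$, and*

1. *every submatrix of $U$ with at most $r$ rows and $r$ columns has norm at most $\lambda^3\sqrt{r/m}$, for every $r$;*
2. *$\|H_Rv\|_2\le\lambda^9\sqrt k\,\|v\|_2$ for every $sb$-sparse $v$.*

*Proof.* The size of $R$ follows from a Chernoff bound.

If $T_0$ is the set of positive entries of $D_0$, then $U=(2/m)H_{T_0}^{\mathsf T}H_{T_0}-I$. Apply the restricted isometry bound with $\kappa=m/2$, for each order $r'$ that is a power of two. It shows that the principal submatrices of $U$ of size $r'$ have norm at most $(2C_0r'\log^4m/m)^{1/2}$. (If this number is at least 1, there is nothing to prove.) Any $r$-by-$r$ submatrix lies in such a principal submatrix with $r'\le4r$. This gives part 1.

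For part 2, let $r=\max\{1,\lfloor k/\lambda^5\rfloor\}$. We have $\|H_Rv\|_2\le\sqrt k\|v\|_2$ for $r$-sparse $v$. This is immediate if $r=1$, and otherwise it is the restricted isometry bound at level $1/2$. An $sb$-sparse vector splits into at most $\lambda^{18}$ disjoint $r$-sparse pieces, and Cauchy–Schwarz finishes the proof. ∎

Fix $D_0$ and $R$ as in Lemma 1. Fix a unit vector $x\in\mathbb R^m$, and put

$$y=UD_1x,\qquad z=m^{-1/2}HD_2y.$$

Both are unit vectors. A *block* is one of the $m/b$ groups of coordinates on which $G$ acts.

**LEMMA 2.** *With probability $1-O(n^{-3})$, we can write $z=z'+z''$, where every block of $z'$ has norm at most $3\sqrt{b/m}$, and $z''$ is supported on $s$ blocks and has norm at most $3\sqrt{sb/m}$.*

*Proof.* Order the coordinates of $x$ by decreasing magnitude. Let $I_0$ contain the first $s$ of them, and let $I_i$ contain those with ranks in $(2^{i-1}s,2^is]$. For $i\ge1$ and $j\in I_i$ we have $x_j^2\le1/(2^{i-1}s)$.

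Let $v$ be an $s$-sparse unit vector. Then $\langle v,y\rangle=\sum_j(Uv)_jx_j(D_1)_{jj}$. By Lemma 1, the terms in $I_0$ contribute at most $\lambda^3\sqrt{s/m}$. The other terms form a sum of signs with variance at most

$$\sum_{1\le i\le\log m}\frac1{2^{i-1}s}\cdot\frac{\lambda^62^is}{m}\le\frac{4\lambda^7}{m}.$$

By Hoeffding's inequality, this sum exceeds $\lambda^{4.5}\sqrt{s/m}$ with probability at most $e^{-s\lambda^2/8}$. Take a union bound over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, which have at most $(5m)^s$ points in total. With probability at least $1-n^{-3}$, any $s$ coordinates of $y$ then have norm at most $\lambda^5\sqrt{s/m}$. Removing the largest $s$ gives

$$y=y'+y'',\qquad\|y'\|_\infty\le\lambda^5/\sqrt m,\qquad\|y''\|_2\le\lambda^5\sqrt{s/m}\le\sqrt{sb/m}.$$

Now fix a set of $s$ blocks. The norm of $m^{-1/2}HD_2y'$ on these blocks is a convex $\|y'\|_\infty$-Lipschitz function of $D_2$, with mean at most $\sqrt{sb/m}$. It exceeds $2\sqrt{sb/m}$ with probability at most $C_1e^{-s\lambda^2/C_1}$. There are at most $m^s$ sets of blocks. Adding the contribution of $y''$, we find that with probability at least $1-n^{-3}$ any $s$ blocks of $z$ have norm at most $3\sqrt{sb/m}$. Let $z''$ consist of the $s$ heaviest blocks. ∎

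We have $\Psi x/\sqrt{bm^3}=o'+o''$, where

$$o'=b^{-1/2}H_RGz',\qquad o''=b^{-1/2}H_RGz''.$$

The vector $Gz''$ is $sb$-sparse, with norm at most $b\|z''\|_2$. Lemmas 1 and 2 give

$$\|o''\|_2\le3\lambda^9b\sqrt{s/m}\,\sqrt k\le(12\varepsilon/\lambda)\sqrt{|R|},\qquad \|z'\|_2=1\pm\varepsilon/\lambda.\tag{2}$$

View $o'$ as a linear function of the entries in the blocks of $G$. Since $\|H_R\|=\sqrt m$ and $\|Gz'\|_2\le3\sqrt{b/m}\,\|G\|_F$, this function is 3-Lipschitz. Each coordinate of $o'$ is a sum of independent signs, with variance $\|z'\|_2^2$ and coefficients of magnitude at most $3/\sqrt m$.

**The $\ell_1$ case.** The mean central limit theorem gives

$$\mathbf E\|o'\|_1=|R|\big(\sqrt{2/\pi}\,\|z'\|_2+O(m^{-1/2})\big),$$

and $m^{-1/2}\le\varepsilon/\lambda$. The function $\|o'\|_1$ is convex and $3\sqrt{|R|}$-Lipschitz. It therefore deviates from its mean by more than $\varepsilon|R|/10$ with probability at most $C_1e^{-\Omega(\varepsilon^2k)}\le n^{-3}$. Using (2) and $\|o''\|_1\le\sqrt{|R|}\,\|o''\|_2$, we obtain

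$$\|o'+o''\|_1=(1\pm\varepsilon/3)\,|R|\sqrt{2/\pi}.$$

**The $\ell_2$ case.** Here $\mathbf E\|o'\|_2^2=|R|\,\|z'\|_2^2$. Talagrand's inequality shows that $\|o'\|_2$ has variance $O(1)$, so its mean is $\sqrt{|R|}\,\|z'\|_2+O(1)$. It also shows that a deviation of $\varepsilon\sqrt{|R|}/10$ has probability at most $n^{-3}$. Since $\varepsilon^2|R|\ge c/4$, (2) yields

$$\|o'+o''\|_2=(1\pm\varepsilon/3)\sqrt{|R|}.$$

A union bound over the vectors $Ex$, $x\in X$, together with (1), proves part 1.

**Running time.** We use Theorem 2 and Lemma 3, which are proved independently in section 3. If $d<d_0(\gamma)$, every cost is bounded by a constant, so assume otherwise.

The matrix $\Psi$ consists of four Walsh–Hadamard transforms, three diagonal matrices, and $G$, which takes $mb$ additions. All numbers have polylog bits. Thus $\Psi$ has a circuit of size $m\cdot\mathrm{polylog}$ and polylog depth. By Lemma 3 it can be applied in time $(1+m/w)\,\mathrm{polylog}$. Unpacking the output takes time $O(k+kB/w)$.

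In the thin case, $|T|$, $m$, and $w$ are at most $d^{1-\gamma/3}$. Theorem 2, with $\gamma/3$ in place of $\gamma$, applies $E$ with $O(dB)$ gates or in time $O(dB/w)$. The cost of $\Psi$ is smaller. This proves (a), and it proves (b) and (c) in the thin case.

Otherwise $k>d^{1-\gamma/2}$, and the time is $(1+d/w)\,\mathrm{polylog}+O(k+dB/w)$. This gives (c). If $\varepsilon\ge d^{-1/2+\gamma}$, then $w=\Omega(\varepsilon^2k)=\Omega(d^{2\gamma-1}k)$, and hence

$$d/w=O(d^{2-2\gamma}/k)=O(kd^{-\gamma}).$$

The polylogarithmic factor is absorbed, and (b) follows. ∎

## 3. Walsh–Hadamard coefficients in linear time.

**THEOREM 2.** *Fix $0<\gamma<1$. Let $d$ be a power of two, $T$ any set of at most $d^{1-\gamma}$ rows, and $D$ any diagonal sign matrix. On $B$-bit inputs, $H_TDx$ can be computed exactly by a Boolean circuit of size $O(dB)$ and polylog depth. It can also be computed, in packed form, in time $O(dB/w)$ on a word RAM with any word length $w\le d^{1-\gamma}$ that is a power of two and holds an address. The circuit and the program can be constructed in expected time $d^{O(1)}$.*

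The computation has two phases. The first shrinks the input by a polynomial factor, using only operations that treat all bits of a string alike. The second is an unrestricted circuit, small enough that polylogarithmic losses do not matter. We assume that $d$ is large in terms of $\gamma$.

### 3.1. String operations and small circuits.

A *string operation* is one of the following, applied to bit strings whose lengths are multiples of $w$:

- a bitwise Boolean operation, possibly with a precomputed mask;
- a cyclic rotation by a fixed amount;
- concatenation or splitting.

On strings of length $h$, it takes $O(h)$ gates in constant depth, or time $O(h/w)$.

An array of $\nu$-bit integers is stored as $\nu$ strings, one for each binary digit. Two such arrays are added entrywise with $O(\nu)$ string operations. The same bound holds for negating the entries selected by a mask.

The second phase is simulated by standard bit routing.

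**LEMMA 3.** *A Boolean circuit of size $S$, counting inputs and outputs, and depth $h$ can be evaluated with packed input and output in time $O((1+S/w)h\log^2S)$, after polynomial preprocessing.*

*Proof.* Insert trees of copy gates so that every node has fan-out at most two. The size remains $O(S)$ and the depth becomes $O(h\log S)$. Keep the current values of all nodes in one string, padded to a length that is a power of two.

To update all gates at once, duplicate the string and permute its bits so that the two operands of each gate occupy corresponding positions in the two halves. Then apply a constant number of masked bitwise operations.

A Beneš network [10] performs any fixed permutation in $O(\log S)$ layers. Each layer exchanges selected pairs of bits at a common distance, using a constant number of shifts and masks. After $O(h\log S)$ updates all values are correct, and one more permutation collects the outputs. ∎

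### 3.2. Part I: Reduction to moments.

Choose a constant $0<\beta\le1/8$ with

$$h_2(\beta)+h_2(2\beta)+3\beta^2\le\gamma,$$

where $h_2$ is the binary entropy. Write $d=QN$, where $Q=2^\sigma$, $\sigma=\lfloor\beta^2\lambda/2\rfloor$, and $N=2^L$. Then $Q\le N^{\beta^2}$, $\sigma=\Omega(L)$, and $N\ge d^{1-\gamma}\ge w$.

Cut the input into $Q$ consecutive strings of $NB$ bits. Each string interleaves $B$ binary arrays indexed by $\{0,1\}^L$, one for each binary digit of the coordinates. Our string operations will treat these $B$ arrays identically, so we describe the computation for one digit. Multiplying by the signs of $D$ gives $Q$ arrays with entries in $\{-1,0,1\}$.

Identify points of $\{0,1\}^L$ with subsets of $[L]$. For an array $f$, define its Walsh coefficients and its *moments* by

$$\hat f(t)=\sum_y(-1)^{|t\cap y|}f(y),\qquad \mu_f(S)=\sum_{y\supseteq S}f(y).$$

Expanding $(1-2)^{|t\cap y|}$ shows that

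$$\hat f(t)=\sum_{S\subseteq t}(-2)^{|S|}\mu_f(S).\tag{3}$$

Each entry of $H_TDx$ is a fixed linear combination, over the $Q$ arrays and the $B$ digits, of coefficients $\hat f(t)$ at one frequency $t$. Forming all these combinations takes $Q|T|\,\mathrm{polylog}=d^{1-\Omega(1)}$ gates.

Along with each $f$, keep the array $f^*(y)=(-1)^{|y|}f(y)$. Since $\hat f(t)=\widehat{f^*}([L]\setminus t)$, we need only frequencies with $|t|\le L/2$. We are left with $2Q$ arrays and a set $T'$ of such frequencies, with $|T'|\le N^{1-\gamma+\beta^2}$.

Put $g=(1/2-\beta)L$, and define

$$\begin{aligned}
\mathcal M&=\{S:\ |S|>g,\ S\subseteq t\text{ for some }t\in T'\},\\
\mathcal D&=\mathcal M\cup\{S:\ |S|\le g\},\\
\mathcal U&=\{y:\ y\supseteq S\text{ for some }S\in\mathcal M\}.
\end{aligned}$$

The family $\mathcal D$ is closed under subsets and contains $T'$. The family $\mathcal U$ is closed under supersets and contains $\mathcal M$.

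A member of $\mathcal M$ is obtained from a member of $T'$ by deleting fewer than $\beta L$ elements. A member of $\mathcal U$ either has size at least $L-g$, or is obtained from a member of $\mathcal M$ by adding fewer than $2\beta L$ elements. By Hoeffding's inequality, at most $N^{1-2\beta^2}$ sets have size at most $g$, and likewise for size at least $L-g$. The choice of $\beta$ now gives

$$|\mathcal D|,\ |\mathcal U|\le2N^{1-2\beta^2}.\tag{4}$$

From the values of $f$ on $\mathcal U$ we obtain its moments on $\mathcal U$ by a trimmed zeta transform [11]. Start with $F=f$. For $e=1,\dots,L$ in turn, add $F(S\cup\{e\})$ to $F(S)$ for every $S\in\mathcal U$ that omits $e$. The same procedure, run over subsets in $\mathcal D$, evaluates (3) from the moments on $\mathcal D$. By (4), both steps take $d^{1-\Omega(1)}$ gates and polylog depth in total.

It thus suffices to recover two things: the values on $\mathcal U$, and the moments of order at most $g$.

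For the values on $\mathcal U$, mask each of the $Q$ input strings so that only these positions remain. Rotate the strings by independent uniform multiples of $B$ bits and take their exclusive or. A given retained entry shares its position with another retained entry with probability at most

$$Q|\mathcal U|/N\le2N^{-\beta^2}.$$

Repeat this $\lceil3/\beta^2\rceil$ times. With probability $1-O(dN^{-3})$, every retained entry is alone in at least one repetition. This property does not depend on the input, so we test it during preprocessing and fix good rotations. The required values can then be read from known positions in $O(NB)=d^{1-\Omega(1)}$ bits. The string operations have total length $O(dB)$.

### 3.3. Sparse parity checks.

For the low moments we need a sparse matrix in which any set of slightly fewer than half the columns is independent, although the matrix has fewer than half as many rows as columns. The construction is a Gallager code over a large prime field.

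**LEMMA 4.** *There is a constant $K=K(\beta)$ such that, for all large $M$, some integer matrix $A$ with $M$ columns has the following properties.*

1. *It has at most $(1/2-\beta/8)M$ rows, each of $\ell_1$-norm at most $K$.*
2. *Any set of at most $(1/2-\beta/2)M$ columns is linearly independent.*

*Proof.* Put $M'=\lfloor(1/2-\beta/4)M\rfloor$, $j_0=(1/2-\beta/2)M$, and $\theta=1+\beta/8$. For large $M$ we have $\theta j_0/M'\le1-\beta/8$ and $M\le3M'$.

Let each column choose $\Delta$ of $M'$ rows, uniformly and with repetition. Write $\Gamma(S)$ for the set of rows chosen by the columns in $S$. Suppose that $a\ge1$ and $\zeta=aj/M'\le1$. The probability that some set $S$ of $j$ columns has $|\Gamma(S)|\le aj$ is at most

$$\Big(\frac{eM}{j}\Big)^j\Big(\frac e\zeta\Big)^{aj}\zeta^{\Delta j}\le\big(3ae^{1+a}\zeta^{\Delta-a-1}\big)^j.$$

First take $a=\theta$, and choose $\Delta\ge4$ so large that this is at most $10^{-j}$ for all $j\le j_0$. Then take $a=\Delta/2$, and choose $\rho>0$ so small that the same bound holds for all $j\le\rho M$. With probability at least $7/9$,

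$$|\Gamma(S)|>\theta|S|\quad(1\le|S|\le j_0),\qquad |\Gamma(S)|>\Delta|S|/2\quad(1\le|S|\le\rho M).$$

Fix such a graph. At each incident row and column, place an independent uniform element of $\{1,\dots,q-1\}$, where $q$ is prime. Put zeros elsewhere.

Consider a nonzero vector over $\mathbb F_q$ with support $S$, where $|S|\le j_0$. If $|S|\le\rho M$, some row meets exactly one column of $S$, so the vector is not in the kernel. If $|S|>\rho M$, each row in $\Gamma(S)$ annihilates the vector with probability at most $1/(q-1)$, independently. The expected number of kernel vectors of the latter kind is at most

$$2^M(q-1)^{-\beta\rho M/8},$$

which is below $1/2$ for a large constant $q$. Independence modulo $q$ implies independence over $\mathbb Q$.

Finally, split each row into rows with at most $\lceil8\Delta/\beta\rceil$ nonzeros. This adds at most $\beta M/8$ rows and does not enlarge the kernel. ∎

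The random construction succeeds with constant probability. We use it only for $M\le2L$, so all sets of columns can be tested in time $d^{O(1)}$.

### 3.4. Part II: Compressing many arrays together.

Take $M$ arrays $f_1,\dots,f_M$ on $\{0,1\}^{M-1}$. For $y\in\{0,1\}^M$, let $\pi_ey$ be obtained by exchanging coordinates $e$ and $M$ and then deleting the last coordinate. Using the matrix $A$ of Lemma 4, define arrays on $\{0,1\}^M$ by

$$\tilde f_e(y)=(2y_e-1)\,f_e(\pi_ey),\qquad u_i=\sum_{e=1}^MA_{ie}\tilde f_e .$$

Each new array is twice as long as an old one, but there are at most $(1/2-\beta/8)M$ of the $u_i$. The total number of entries is therefore multiplied by at most $\eta=1-\beta/4$.

**LEMMA 5.** *Suppose that $r+1\le(1/2-\beta/2)M$. The moments of order at most $r$ of the $f_e$ are determined by the moments of order at most $r+1$ of the $u_i$. They are recovered by one fixed rational linear map, of dimensions at most $M$, for each set $S\subseteq[M]$ with $|S|\le r+1$.*

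*Proof.* If $e\notin S$, the terms of $\mu_{\tilde f_e}(S)$ cancel in pairs that differ in coordinate $e$. If $e\in S$, only terms with $y_e=1$ occur, and their sum is $\mu_{f_e}(\pi_eS)$. Hence

$$\mu_{u_i}(S)=\sum_{e\in S}A_{ie}\,\mu_{f_e}(\pi_eS).\tag{5}$$

The columns of $A$ indexed by $S$ are independent, so (5) determines the $|S|$ moments on its right-hand side. Every set $S'\subseteq[M-1]$ has the form $\pi_eS$ with $e\in S$ and $|S|=|S'|+1$. ∎

This step can be carried out by string operations. Concatenating a string with itself creates coordinate $M$. Exchanging coordinates $e$ and $M$ moves some entries forward by a fixed distance, moves others backward by the same distance, and leaves the rest in place. It takes three masks and two rotations. The factor $2y_e-1$ is a masked negation. Each $u_i$ is a signed sum of at most $K$ arrays, counted with repetition. For $\nu$-bit entries the whole step uses $O(M\nu)$ string operations.

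We perform $J=\lfloor\sigma/2\rfloor$ steps. At step $j=0,\dots,J-1$, the arrays have $L+j$ coordinates. We divide them into groups of $M=L+j+1$, complete the last group with zero arrays, and compress each group. Since $J\le\beta^2L/2$,

$$g+j+1\le(1/2-\beta/2)(L+j+1),$$

so Lemma 5 applies with $r=g+j$.

**The first phase.** Let $a_j$ be the number of arrays after $j$ steps. Then $a_0=2Q$ and $a_{j+1}\le(\eta/2)a_j+L$, so $a_j\le(\eta/2)^ja_0+2L$. As $2^j\le\sqrt Q$, the number of entries after $j$ steps is

$$V_j=a_j2^{L+j}\le2\eta^jd+2Ld/\sqrt Q.\tag{6}$$

The entries have magnitude at most $K^j$, so they have $O(j+1)$ bits. Including the padding and all $B$ digits, the total length of the string operations is

$$O\Big(B\sum_{j<J}(j+1)\big(\eta^jd+Ld/\sqrt Q\big)\Big)=O(dB).$$

This is a circuit of size $O(dB)$ and polylog depth, or a program with running time $O(dB/w)$.

**The second phase.** Since $J=\Omega(L)$, (6) gives $V_J=d^{1-\Omega(1)}$. Compute all moments of the final arrays by the zeta transform. Then undo the steps in reverse order, by Lemma 5.

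At step $j$ we solve one system for each group and each set $S$ with $|S|\le(1/2-\beta/2)M$. By Hoeffding's inequality, the number of systems is at most

$$(a_j/M+1)\,2^Me^{-\beta^2M/2}=d^{1-\Omega(1)}.$$

The moments have $O(L)$ bits. By Cramer's rule and the bound on the rows of $A$, each system is solved by a precomputed integer matrix with $O(L)$-bit entries, followed by an exact division. This takes polylog gates. We obtain all moments of order at most $g$ of the original arrays, and section 3.2 completes the computation.

Altogether, the second phase is a circuit of size $d^{1-\Omega(1)}$ and polylog depth. Its input is the concatenation of the final arrays and the rotated sums from section 3.2. By Lemma 3 it runs in time

$$(1+d^{1-\Omega(1)}/w)\,\mathrm{polylog}=O(d/w),$$

because $d/w\ge d^\gamma$. All masks, rotations, and matrices can be prepared in expected polynomial time. This proves Theorem 2. ∎

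## 4. ANN searching.

We apply the transform first and search in the reduced space. For the search we use [2, Theorem 1], which answers an $\varepsilon$-ANN query among $n$ points of $\ell_2^k$ in time $O(k\log k+\varepsilon^{-3}\log^2n)$, with storage $n^{O(\varepsilon^{-2})}$ and high probability. As in [2], real operations in that search have unit cost.

**THEOREM 3.** *Let $P$ consist of $n\ge d$ points with $B$-bit coordinates, $B\le\log^2d$. Suppose that $\varepsilon/6$ satisfies the assumptions of Theorem 1, part 2(b). There is a randomized data structure of size $n^{O(\varepsilon^{-2})}$ that answers any fixed Euclidean $\varepsilon$-ANN query with $B$-bit coordinates, with probability at least $2/3$, in time*

$$O(dB/w+\varepsilon^{-3}\log^2n).$$

*Proof.* Draw $\Phi$ with error $\varepsilon'=\varepsilon/6$, and build the structure of [2] on $\Phi P$ with the same error. Given a query $x$, compute $\Phi x$ and search for it. Apply Theorem 1 to $X=\{x-v:v\in P\}$. The point returned is within a factor of $(1+\varepsilon')^2/(1-\varepsilon')\le1+\varepsilon$ of the nearest. Finally, $k\log k=O(\varepsilon^{-3}\log^2n)$. ∎

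On the cube, Hamming distance is squared Euclidean distance. Taking $B=1$ and $\varepsilon/3$ in place of $\varepsilon$ gives query time $O(d/\log n+\varepsilon^{-3}\log^2n)$. For large $d$ this improves on the bound $O((d+\varepsilon^{-2}\log n)\log d)$ of [2, Theorem 2]. That theorem, unlike ours, holds simultaneously for all queries.

## 5. Concluding remarks.

**The remaining range.** Theorem 1 does not give linear time when both $\varepsilon<d^{-1/2+\gamma}$ and $\log n<\lambda^{a_0}$, unless $k\le d^{1-\gamma}$. In that range we have only the bound $d\operatorname{polylog}d$.

**Constants.** The constant in the target dimension is absolute. The constants in the running time depend on $\gamma$ and are large, and we make no claim of practicality.

**Circuits for large target dimension.** When $k$ is close to $d$, our linear bound comes from long words. It says nothing about circuits, Boolean or arithmetic.

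**QUESTION 4.** *Is there a JL distribution with constant $\varepsilon$, failure probability $2^{-\Omega(d)}$ per vector, and $d/2$ rows, whose integer matrices can be applied to binary vectors by Boolean circuits of size $O(d)$?*
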